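\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{strategy}{Strategy}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\FA}{\mathbf A}
\newcommand{\CE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Linear Quadratic Field Games on Sparse Networks:\\ The Price of Local Information and an Anderson Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
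We study linear quadratic field games on large sparse networks, with no contraction or monotonicity condition. The agents have scalar deterministic dynamics and independent centred initial states, and they are coupled through their costs only. The horizon determines a sequence of resonant eigenvalues. First, for locally convergent networks with bounded weights and square integrable degrees, and for almost every horizon, strategies that use information within distance $R$ achieve mean Nash error $O(1/R)$. When the limit is an ergodic tree satisfying a mild branching condition, $R$ times the optimal error converges to an explicit weighted sum of the conductances of the tree at the resonances. This sum is positive exactly when a resonance lies in the essential support of the absolutely continuous spectrum. Second, for networks of bounded mean degree sampled from an irreducible graphon, and a horizon drawn from any density, the same condition decides whether the exact equilibrium cost of a typical agent in the giant component is of order $N$ or is $o(N)$. For short horizons and node weights with a bounded density, the exact equilibria instead converge and the optimal error decays exponentially. Both behaviours occur on a single family of weighted Erd\H os--R\'enyi graphs.
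\end{abstract}

\section{Introduction}

An agent in a very large network can observe only a small part of it. A limit theory of network games should therefore say how much an agent must observe in order to play almost optimally, and whether the exact equilibria settle down as the network grows.

For dense networks these questions are addressed by graphon games \cite{CH,ACL,GFC}. Gao, Foguen Tchuendom and Caines \cite{GFC} place one agent at each node and solve the limit game along the eigendirections of the graphon. Each eigenvalue gives a scalar Riccati equation, which is assumed to have no finite escape time. They list sparse networks, sampled networks, weaker conditions for the $\eps$-Nash property and the convergence of finite equilibria as open directions.

On sparse networks, Lacker and Soret \cite{LS} solve a flocking game on transitive graphs, and Hu, Long and Zhou \cite{HLZ} treat general graphs under a smallness condition. Neuman and Tuschmann \cite{NT} prove convergence of equilibria, with exponentially accurate local approximations, under a contraction condition; see \cite{NT2} for potential games. Cirant and Redaelli \cite{CR} prove that distant players are unimportant under convexity and monotonicity conditions. For the game of \cite{GFC} on a graph sampled with bounded mean degree, however, the operator norm of the network diverges, and the best response map is not a contraction at any horizon.

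The present work treats this game without any such condition, in the case where the agents are coupled through their costs. The horizon $T$ determines \emph{resonances} $\rho_1(T)<\rho_2(T)<\cdots$, the eigenvalues at which the forward backward problem of \cite{GFC} is singular. A finite rank graphon avoids them for almost every $T$, but the spectrum of a sparse limit may contain intervals. What matters is then the type of the spectrum at the resonances.

Let $\eps_R$ be the smallest mean Nash error, in the large network limit, of strategies that use the initial states within distance $R$. For almost every horizon, Theorem~\ref{t1} gives $\eps_R=O(1/R)$ on any sparse limit with bounded weights and square integrable degrees. On ergodic trees with a mild branching property, Theorem~\ref{t2} gives the exact law
\[
\lim_{R\to\infty}R\,\eps_R=\sum_k c_k\,\CC(\rho_k).
\]
Here the $c_k$ depend only on the single agent problem, and $\CC$ is the total transmission coefficient of the links, per agent. For sampled networks and a horizon drawn from a density, Theorem~\ref{t3} shows that typical equilibrium costs in the giant component grow linearly in $N$ exactly when this limit is positive. Theorem~\ref{t4} gives convergence and exponential decay for short horizons when the node weights have a bounded density. The change from one behaviour to the other is an Anderson transition of the Nash equilibrium.

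Several ideas come from spectral theory. The error $\eps_R$ reduces to a graph version of the Christoffel function, whose asymptotics in one dimension are due to M\'at\'e, Nevai and Totik \cite{MNT} and, for ergodic operators, to Avila, Last and Simon \cite{ALS}. Aizenman and Warzel \cite{AW} showed that absolutely continuous spectrum on regular trees implies ballistic transport; here we need the exact speed. The non-backtracking walk and its twisted version used below appear in the work of Anantharaman and Sabri \cite{AS}. Theorem~\ref{t3} requires a local law for the resolvent (compare \cite{HY,LL} for regular graphs), and its proof uses a Jensen argument of the kind in \cite{Ko,ASW}. Theorem~\ref{t4} applies the fractional moment method of Aizenman and Molchanov \cite{AM}.

\subsection*{Notation}
A network is a locally finite graph with symmetric nonzero real weights $w_{ij}$ on its links and no self-loops. We identify it with the matrix $W=[w_{ij}]$. Given a root $o$, $|v|$ is the graph distance from $o$ to $v$, and $B_R(j)$ is the ball of radius $R$ around $j$. The unit vector at $j$ is $\delta_j$ and its spectral measure is $\mu_j$. We write $G(\zeta)=(W-\zeta)^{-1}$, and $G^{(U)}$ for the resolvent after deletion of the nodes in $U$. The letter $C$ denotes constants that may change from line to line.

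\section{Sparse Networks and Their Limits}

Let $W_N$ be a random network on $N$ nodes and let $o$ be a uniformly chosen node. Local convergence means convergence in law of the weighted ball $B_R(o)$ for every $R$.

\begin{assumption}\label{a1}
The weights satisfy $|w_{ij}|\le\bar w$, we have $\sup_N\E\deg(o)^2<\infty$, and $(W_N,o)$ converges locally to a rooted network $(W,o)$.
\end{assumption}

The limit is unimodular \cite{AL}: it satisfies the \emph{mass transport principle} $\E\sum_vF(W,o,v)=\E\sum_vF(W,v,o)$ for $F\ge0$. It is also almost surely essentially self-adjoint on finitely supported vectors. Indeed, if $\Pi$ projects onto $\ker(W^*-\ii)$ and $f=\Pi\delta_o$, then $\E\sum_v\deg(v)|f_v|^2=\E[\deg(o)\Pi_{oo}]<\infty$. So $\sum w_{vj}\bar f_vf_j=\ii\|f\|^2$ converges absolutely and is real, and $f=0$. By strong resolvent convergence, bounded continuous functions of $W_N$ therefore converge locally along with the network.

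Suppose the limit is a tree. Its \emph{core} is the union of its bi-infinite paths, and a \emph{branch point} is a node with at least three links in the core.

\begin{assumption}\label{a2}
The limit is a tree. Conditioned on being infinite (if this has positive probability), it is ergodic, meaning that events invariant under change of root are trivial, and it contains a branch point all of whose neighbours are branch points.
\end{assumption}

For a directed link $e=(v,j)$, let $\bar e=(j,v)$ and $\Gamma_e=G^{(v)}_{jj}$. Write $e\to e'$ if $e'$ leaves $j$ and $e'\ne\bar e$. On a tree,
\begin{equation}\label{rec}
\Gamma_e=-\Big(\zeta+\sum_{e\to e'}w_{e'}^2\Gamma_{e'}\Big)^{-1},\qquad
G_{vv}=-\Big(\zeta+\sum_{e\text{ leaving }v}w_e^2\Gamma_e\Big)^{-1},
\end{equation}
and $G_{oj}=-G_{ov}w_e\Gamma_e$ when $e=(v,j)$ points away from $o$. For almost every real $\lambda$, these functions almost surely have finite nonzero nontangential limits at $\lambda$ from the upper half-plane. We denote the limits by the same symbols.

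\begin{definition}
The \emph{extended set} and the \emph{conductance} of the tree are
\[
\CE=\{\lambda:\E\Im G_{oo}(\lambda)>0\},\qquad
\CC(\lambda)=\frac12\,\E\sum_{e\text{ leaving }o}\frac{4w_e^2\,\Im\Gamma_e(\lambda)\,\Im\Gamma_{\bar e}(\lambda)}{|1-w_e^2\Gamma_e(\lambda)\Gamma_{\bar e}(\lambda)|^2}.
\]
\end{definition}

Thus $\CE$ is the essential support of the absolutely continuous spectrum. Each summand in $\CC$ lies in $[0,1]$ and is the transmission coefficient across the link. Under Assumption~\ref{a2}, Lemma~\ref{l1} shows that $\{\CC>0\}=\CE$ up to a null set.

The main example is obtained by sampling from a graphon.

\begin{assumption}\label{a3}
The graphon $\FA:[0,1]^2\to[0,c]$ is irreducible: it does not vanish almost everywhere on $U\times U^c$ for any $U$ of measure in $(0,1)$. The nodes have i.i.d.\ uniform labels $\gamma_i$ and, independently, i.i.d.\ weights $\theta_i\in[\theta_-,\theta_+]\subset(0,\infty)$. Each pair $ij$ is linked independently with probability $\FA(\gamma_i,\gamma_j)/N$, and then $w_{ij}=\sqrt{\theta_i\theta_j}$.
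\end{assumption}

Constant weights are allowed. These networks converge locally in probability to the tree in which the children of a node with label $\gamma$ form a Poisson process of intensity $\FA(\gamma,\gamma')d\gamma'$. If $p_\infty$ is its survival probability, the largest component has $(p_\infty+o(1))N$ nodes in probability \cite{BJR,vdH}. Assumption~\ref{a3} implies Assumption~\ref{a1} and, by Lemma~\ref{l3}, Assumption~\ref{a2}.

\section{Linear Quadratic Field Games on Sparse Networks}

\subsection{Finite Population Problems}

Agent $i$ chooses $u^i\in L^2[0,T]$ and has dynamics and cost
\begin{equation}\label{game}
\dot x^i_t=\alpha x^i_t+\beta u^i_t,\quad x_0^i=\xi_i,\qquad
J^i=\frac12\int_0^T\big[(x^i_t-z^i_t)^2+r(u^i_t)^2\big]dt,\quad z^i_t=\sum_jw_{ij}x^j_t,
\end{equation}
where $\alpha\in\R$, $\beta\ne0$ and $r>0$. This is the game of \cite{GFC} with $w_{ij}$ in place of $a_{ij}/N$ and no coupling in the dynamics. The $\xi_i$ are i.i.d.\ with mean $0$ and variance $1$, independent of the network, and $\E_\xi$ denotes expectation over them. Equilibria are open-loop, with all initial states known. The \emph{regret} $\mathcal R^i$ of agent $i$ is its cost minus the cost of its best response.

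Let $\rho_k=\rho_k(T)$ and $\varphi_k$, $k\ge1$, be the eigenvalues and $L^2$-orthonormal eigenfunctions of
\begin{equation}\label{SL}
-\ddot\varphi+\alpha^2\varphi=\frac{\beta^2}r(\rho-1)\varphi,\qquad\varphi(0)=0,\quad\dot\varphi(T)=\alpha\varphi(T).
\end{equation}
We call the $\rho_k$ the \emph{resonances}, and set
\[
d_k=\frac r{\beta^2}\dot\varphi_k(0)\ne0,\qquad c_k=\frac{d_k^2}{2\rho_k}.
\]
This is a regular Sturm--Liouville problem. Its eigenvalues are simple, exceed $1$, and satisfy $\rho_k'(T)=-(\rho_k-1)\varphi_k(T)^2<0$. The eigenfunctions with $k\ge2$ are sines, and uniformly for $T$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{asy}
\rho_k\asymp k^2,\qquad|\rho_k'|\asymp k^2,\qquad c_k\asymp1.
\end{equation}
In particular, for almost every $T$ all resonances avoid any given null set. The Rayleigh quotient shows that $\rho_1(0+)=\infty$ and $\rho_1(\infty)\le1+r\alpha^2/\beta^2$.

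\begin{proposition}[Appendix \ref{app1}]\label{p1}
For any strategy profile let $X_k^i=\langle x^i,\varphi_k\rangle$. Then
\begin{equation}\label{reg}
\mathcal R^i=\sum_k\frac1{2\rho_k}\big[(W_N-\rho_k)X_k+d_k\xi\big]_i^2 .
\end{equation}
If no resonance is an eigenvalue of $W_N$, there is a unique Nash equilibrium, given by $X_k=-d_kG(\rho_k)\xi$. Its costs satisfy
\begin{equation}\label{cost}
C^{-1}Z^i-C\le\E_\xi J^i\le C(Z^i+1),\qquad Z^i=\sum_k\rho_k\|W_NG(\rho_k)\delta_i\|^2,
\end{equation}
where $C$ depends only on $\alpha,\beta,r,T$.
\end{proposition}

\subsection{Local Strategies and the $\eps$-Nash Property}

\begin{definition}
A profile is \emph{$R$-local} if, given the network, each $u^i$ is a square integrable function of $(\xi_j)_{j\in B_R(i)}$. The optimal mean Nash error is
\[
\eps^N_R=\E\Big[\inf_{R\text{-local}}\frac1N\sum_i\E_\xi\mathcal R^i\Big].
\]
\end{definition}

The strategies may be nonlinear and may depend on the whole network. Deviations are unrestricted. If the mean error is $\eps$, all but a fraction $\sqrt\eps$ of the agents have expected regret at most $\sqrt\eps$. Define
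\begin{equation}\label{K}
K_R(j;\rho)=\min\big\{\|(W-\rho)f-\delta_j\|^2:\ f\text{ supported in }B_R(j)\big\}\le1 .
\end{equation}

\begin{strategy}\label{s1}
Let $f_{j,k}$ be the minimizer of least norm in \eqref{K} for $W_N$ and $\rho_k$. Agent $i$ follows the trajectory with coefficients $X_k^i=-d_k\sum_{j\in B_R(i)}f_{j,k}(i)\,\xi_j$.
\end{strategy}

To compute this strategy an agent needs the network only within distance $2R+1$.

\begin{theorem}[Appendix \ref{app1}]\label{t1}
Under Assumption~\ref{a1}, Strategy~\ref{s1} attains $\eps_R^N$. For almost every $T$ the limits
\[
\eps_R=\lim_{N\to\infty}\eps_R^N=\sum_kc_k\,\E K_R(o;\rho_k)
\]
exist, and $\sup_RR\,\eps_R<\infty$.
\end{theorem}

On trees the rate can be determined exactly. We call $T$ an \emph{extended horizon} if $\rho_k(T)\in\CE$ for some $k$.

\begin{theorem}[Appendix \ref{app2}]\label{t2}
Under Assumptions~\ref{a1} and \ref{a2}, for almost every $T$,
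\[
\lim_{R\to\infty}R\,\eps_R=\sum_kc_k\,\CC(\rho_k)<\infty,
\]
and the limit is positive if and only if $T$ is extended.
\end{theorem}

\begin{remark}
At almost every extended horizon, mean error $\eps$ requires an information radius asymptotic to $\eps^{-1}\sum_kc_k\CC(\rho_k)$. This should be compared with the radius $O(\log(1/\eps))$ available under contraction \cite{NT}. Theorem~\ref{t2} does not assume that the spectrum is purely absolutely continuous. Part of its content is that singular spectrum contributes nothing at order $1/R$.
\end{remark}

\section{Exact Equilibria on Sampled Networks}

An exact equilibrium is sensitive to the distance between the resonances and the eigenvalues of $W_N$. We therefore draw the horizon from a density and announce it before play begins. The equilibrium then exists and is unique almost surely. Let $\bar J_N=\E_\xi J^o$ be the equilibrium cost of a uniformly chosen agent, a function of $(W_N,o,T)$.

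\begin{theorem}[Appendix \ref{app3}]\label{t3}
Let Assumption~\ref{a3} hold, and let $T$ have a density and be independent of the other data. Let $H_N$ be the event that $T$ is extended and $o$ lies in the largest component. Then:
\begin{enumerate}
\item[(a)] $\bar J_N/N$ is tight;
\item[(b)] $\lim_{\delta\downarrow0}\limsup_N\PP(H_N,\ \bar J_N<\delta N)=0$;
\item[(c)] $\one_{H_N^c}\bar J_N/N\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
The cost in (b) is that of one typical agent, whose degree and initial state are of order one. So the equilibrium costs have no local limit, although the networks converge and each finite game has exactly one equilibrium.
\end{remark}

\begin{theorem}[Appendix \ref{app4}]\label{t4}
Let Assumption~\ref{a3} hold and let $\theta_i$ have a bounded density. There is $T_0>0$ such that the following hold for every $T<T_0$. The finite game almost surely has a unique equilibrium. The pair $(x^o,\bar J_N)$ converges in law to the trajectory and the finite expected cost of the root in a Nash equilibrium of \eqref{game} on the limit tree. Moreover $\eps_R\le C2^{-R}$.
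\end{theorem}

\section{Examples}

\subsection{Example on Regular Graphs}
Take $d$-regular graphs, $d\ge3$, with girth tending to infinity and constant weight $w>0$. Let $\alpha=0$. Then
\[
\rho_k=1+\frac{r\pi^2(k-\frac12)^2}{\beta^2T^2},\qquad c_k=\frac r{\beta^2T}\Big(1-\frac1{\rho_k}\Big).
\]
Equation \eqref{rec} is a quadratic equation for $\Gamma$, and Theorem~\ref{t2} gives, for almost every $T$,
\[
\lim_{R\to\infty}R\,\eps_R=\frac{rd}{2\beta^2T}\sum_{\rho_k<2w\sqrt{d-1}}\Big(1-\frac1{\rho_k}\Big)\frac{4(d-1)w^2-\rho_k^2}{d^2w^2-\rho_k^2}.
\]

\subsection{Example on Erd\H os--R\'enyi Graphs}
\begin{proposition}[Appendix \ref{app4}]\label{p2}
Let $\FA\equiv d$ with $d$ large. There are $\theta_0,\delta>0$ such that, for $\theta_i$ uniform on $[\theta_0,\theta_0+\delta]$, the extended horizons have positive Lebesgue measure.
\end{proposition}
On this one family of networks, short horizons give convergent costs and exponentially small $\eps_R$. A set of horizons of positive measure gives costs of order $N$ and $\eps_R\asymp1/R$.

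\section{Conclusions}
Absolutely continuous spectrum at a resonance is the exact criterion both for errors of order $1/R$ and, on sampled networks, for costs of order $N$. The following remain open here: (1) convergence of exact equilibria at every non-extended horizon, since beyond $T_0$ we prove only that costs are $o(N)$ and errors are $o(1/R)$; (2) Theorem~\ref{t3} at a fixed horizon; (3) coupling in the dynamics and feedback equilibria; (4) the exact rate of $\eps_R$ on limits that are not trees.

\section{Appendix}

\subsection{Proofs of Proposition \ref{p1} and Theorem \ref{t1}}\label{app1}

\begin{proof}[Proof of Proposition \ref{p1}]
Let
\[
\mathcal B(x,y)=\int_0^T\Big[xy+\frac r{\beta^2}(\dot x-\alpha x)(\dot y-\alpha y)\Big]dt,\qquad\mathcal H=\{y\in H^1[0,T]:y(0)=0\}.
\]
Then $J^i=\frac12\mathcal B(x^i,x^i)-\langle x^i,z^i\rangle+\frac12\|z^i\|^2$, and $z^i$ does not depend on $u^i$. Problem \eqref{SL} says that $\mathcal B(\varphi_k,y)=\rho_k\langle\varphi_k,y\rangle$ for $y\in\mathcal H$. Let $\varphi_0$ satisfy $\varphi_0(0)=1$ and $\mathcal B(\varphi_0,\mathcal H)=0$. Integration by parts gives $\rho_k\langle\varphi_0,\varphi_k\rangle=d_k$.

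Admissible trajectories have the form $x^i=\xi_i\varphi_0+\sum_ky_k^i\varphi_k$ with $\sum_k\rho_k(y_k^i)^2<\infty$, and $y_k=X_k-d_k\xi/\rho_k$. With $z_k=W_NX_k$,
\begin{equation}\label{exp}
J^i=\tfrac12\xi_i^2\mathcal B(\varphi_0,\varphi_0)-\xi_i\langle\varphi_0,z^i\rangle+\tfrac12\sum_k\Big(1-\frac1{\rho_k}\Big)(z_k^i)^2+\sum_k\frac{(\rho_ky_k^i-z_k^i)^2}{2\rho_k}.
\end{equation}
Agent $i$ controls only the last sum and can make it zero, which gives \eqref{reg}. All regrets vanish exactly when $X_k=-d_kG(\rho_k)\xi$. This profile is admissible because $y_k=O(k^{-3})$ for fixed $N$. For it, $\E_\xi\|z^i\|^2=\sum_kd_k^2\|W_NG(\rho_k)\delta_i\|^2\asymp Z^i$. Now \eqref{cost} follows from \eqref{exp} and $\rho_1>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For an $R$-local profile, the vector $\E_\xi[X_k\xi_j]$ is supported in $B_R(j)$, because the $\xi_j$ are independent and centred. Bessel's inequality for the orthonormal family $(\xi_j)$, applied in \eqref{reg}, gives
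\[
\sum_i\E_\xi\mathcal R^i\ge\sum_kc_k\sum_jK_R(j;\rho_k).
\]
Strategy~\ref{s1} gives equality. The choice $f=-\delta_j/\rho$ shows that $K_R(j;\rho)\le\bar w^2\deg(j)/\rho^2$. Hence $f_{j,k}=-\delta_j/\rho_k+O(\rho_k^{-2})$ for fixed $N$, so the strategy is admissible. The same bound controls the tail in $k$ uniformly in $N$.

The function $K_R(o;\rho)$ is continuous in the weights wherever $\rho$ is not an eigenvalue of $W$ restricted to $B_R(o)$. Outside a countable set of $\rho$ this holds almost surely. This proves the formula for $\eps_R$.

Put $D_v=\sum_{j\sim v}\deg(j)$, so that $\E D_o=\E\deg(o)^2<\infty$. For an integer $s\ge1$ let $\chi(v)=\min\{1,(R+s-|v|)_+/s\}$. For $f$ in the domain of $W$,
\[
(W-\rho)\chi f-\delta_o=\chi\big[(W-\rho)f-\delta_o\big]+[W,\chi]f .
\]
Taking real parts and applying the Cauchy--Schwarz inequality to the commutator,
\begin{equation}\label{cut}
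K_{R+s}(o;\rho)^{1/2}\le\|(W-\rho)f-\delta_o\|+\frac{\bar w}s\Big(\sum_{|v|\ge R}D_v|f_v|^2\Big)^{1/2}.
\end{equation}
We shall often use the Ward identity $h\sum_v|G_{ov}(\zeta)|^2=\Im G_{oo}(\zeta)$, where $h=\Im\zeta$. Take $R=0$ and $f=G(\rho+\ii/s)\delta_o$ in \eqref{cut}. Mass transport moves the factor $D_v$ to the root, and we obtain
\begin{equation}\label{dom}
s\,\E K_s(o;\rho)\le C\,\E\big[(1+D_o)\Im G_{oo}(\rho+\ii/s)\big]\le C\mathcal M(\rho).
\end{equation}
Here $\mathcal M$ is the Hardy--Littlewood maximal function of the finite measure $\E[(1+D_o)\mu_o]$.

Let $I\subset(0,\infty)$ be compact. The weak type inequality and \eqref{asy} give $|\{T\in I:\mathcal M(\rho_k(T))>t\}|\le C/(k^2t)$. Hence $\int_I\min\{1,\mathcal M(\rho_k(T))\}\,dT\le Ck^{-2}\log(k+1)$, and so
\begin{equation}\label{sumM}
\sum_k\mathcal M(\rho_k(T))<\infty\quad\text{for almost every }T.
\end{equation}
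Together with \eqref{dom} this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{app2}

We first describe a random walk that is also used in Appendix~\ref{app3}. For $h=\Im\zeta\ge0$ and $e=(v,j)$, put
\[
a_e=w_e^2\Im\Gamma_e,\qquad b_e=h+\sum_{e\to e'}a_{e'},\qquad\iota_e=|G_{vv}|^2a_e,\qquad
q_e=\frac{w_e^2\Im\Gamma_e\Im\Gamma_{\bar e}}{|1-w_e^2\Gamma_e\Gamma_{\bar e}|^2}\le\frac14 .
\]
By \eqref{rec}, $\Im\Gamma_e=|\Gamma_e|^2b_e$ and $G_{vv}=\Gamma_{\bar e}/(1-w_e^2\Gamma_e\Gamma_{\bar e})$. Therefore
\[
q_e=|G_{vv}|^2a_eb_{\bar e}=|G_{jj}|^2a_{\bar e}b_e .
\]
The walk moves from $e$ to a successor $e'$ with probability $P(e,e')=a_{e'}/b_e$, and is killed at $j$ with probability $h/b_e$. Start it with mass $\iota_e$ on each link leaving $o$. By induction, the mass through $e=(v,j)$ is $|G_{ov}|^2a_e=|G_{oj}|^2b_e$, and the mass killed at $j$ is $h|G_{oj}|^2$.

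Write $\langle q,U\rangle=\E\sum_{e\text{ leaving }o}q_eU_e$ and $Q(\zeta)=\langle q,1\rangle$, so that $\CC=2Q$ on the real axis. By mass transport we may sum instead over the links entering $o$. The two formulas for $q_e$ then give
\begin{equation}\label{stat}
\langle q,PU\rangle=\langle q,U\rangle-h\langle\iota,U\rangle .
\end{equation}
Take $U=P^n1$ and sum over $n\ge0$. Since $\langle\iota,P^n1\rangle\ge h\,\E\sum_{|v|>n}|G_{ov}|^2$, we get
\begin{equation}\label{sum}
h^2\,\E\sum_v|v|\,|G_{ov}(\zeta)|^2\le Q(\zeta).
\end{equation}
For almost every $\rho$, dominated convergence gives $Q(\zeta)\to Q(\rho)$ nontangentially.

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{dom}, \eqref{sumM} and Lemma~\ref{l1}, it suffices to show that $R\,\E K_R(o;\rho)\to2Q(\rho)$ for almost every $\rho$. Write $Q=Q(\rho)$ and $m=\E\Im G_{oo}(\rho)$, which is finite for almost every $\rho$. If $\rho\in\CE$, put $\tau=m/Q$.

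\subsubsection*{1) Lower bound}
We may assume $\rho\in\CE$, and we work at $\zeta=\rho$ on an infinite tree. The function $\Psi(v)=\Im G_{ov}$ solves $(W-\rho)\Psi=0$ at every node. Pairing it with $(W-\rho)f-\delta_o$ gives
\begin{equation}\label{dual}
K_R(o;\rho)\ge(\Im G_{oo})^2\Big/\sum_{|v|\le R+1}\Psi(v)^2 .
\end{equation}

The \emph{bush} of a core node $j$ consists of $j$ and the finite branches attached to it. For $y$ in this bush, $t_y=G_{jy}/G_{jj}$ is real and $\Im G_{yy}=t_y^2\Im G_{jj}$. Also $G_{oy}=t_yG_{oj}$ if $o$ is outside the bush. Let $n_j=\sum_yt_y^2$, and define $\phi(e)=n_j/b_e$ on core links $e=(v,j)$. By mass transport,
\[
\langle q,\phi\rangle=\E\big[\one_{o\in\text{core}}\,n_o\Im G_{oo}\big]=m .
\]
Let $\vartheta_e=\Gamma_e^2/|\Gamma_e|^2$ and $\tilde P(e,e')=P(e,e')\vartheta_{e'}$. Let $v$ be the core node nearest to $o$. Sum over the core nodes $j\ne v$ within distance $n$ of $v$, and over the core links $e$ leaving $v$:
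\[
\sum_jn_j|G_{oj}|^2=|G_{ov}|^2\sum_ea_e\sum_{l<n}P^l\phi(e),\qquad
\sum_jn_jG_{oj}^2=G_{ov}^2\sum_ea_e\vartheta_e\sum_{l<n}\tilde P^l\phi(e).
\]
Note that $|G_{ov}|^2\sum_ea_e=\Im G_{oo}$.

By \eqref{stat}, $P$ and $\tilde P$ are contractions of both $L^1(q)$ and $L^\infty(q)$. By the Dunford--Schwartz theorem \cite[Section VIII.6]{DS}, their Ces\`aro averages applied to $\phi$ converge almost everywhere and in $L^1$ to invariant functions. For $P$ the limit is the constant $\tau$, by Lemma~\ref{l1}(b).

Let $\tilde\phi$ be the limit for $\tilde P$. We have $|\tilde\phi|\le P|\tilde\phi|$, and both sides have the same integral, so $|\tilde\phi|$ is constant. Equality in the triangle inequality then gives $\tilde\phi(e)=\vartheta_{e'}\tilde\phi(e')$ whenever $e\to e'$ in the core. Hence $\tilde\phi$ takes a single value on the core links entering a branch point. For a link between two branch points it follows that $\tilde\phi(e)=\vartheta_e\vartheta_{\bar e}\tilde\phi(e)$. By Lemma~\ref{l1}(c) there is such a link with $\vartheta_e\vartheta_{\bar e}\neq1$. So $\tilde\phi=0$.

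Since $2\Psi(j)^2=|G_{oj}|^2-\Re G_{oj}^2$, the denominator in \eqref{dual} is almost surely at most $(\frac12\tau\Im G_{oo}+o(1))R$. Fatou's lemma gives $\liminf R\,\E K_R\ge2m/\tau=2Q$.

\subsubsection*{2) Upper bound for exceptional roots}
Fix $\delta>0$ and put $s=\lceil\delta R\rceil$. If $\rho\in\CE$, let $\psi=\psi_o$ be the indicator in Lemma~\ref{l2}. Otherwise let $\psi=0$. Let $m_L$ be the boundary value at $\rho$ of $\E[D_o\one_{D_o>L}\Im G_{oo}]$. It decreases in $L$, and $\int m_L\,d\rho\le\pi\E[D_o\one_{D_o>L}]$. So $m_L\downarrow0$ for almost every $\rho$.

On $\{\psi=0\}$ use \eqref{cut} with $f=G(\rho+\ii h)\delta_o$ and $h=\delta'/R$. The squared residual is $h\Im G_{oo}(\rho+\ii h)$, whose mean is at most $C\delta'/R$. Splitting the last sum according to whether $D_v\le L$, and using mass transport for the part with $D_v>L$,
\[
\frac1R\,\E(1-\psi)\sum_{|v|\ge R}D_v|f_v|^2\le\frac L{\delta'^2}\,h^2\,\E(1-\psi)\sum_v|v||G_{ov}|^2+\frac{m_L+o(1)}{\delta'} .
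\]
The first term on the right tends to zero. This follows from \eqref{slow} if $\rho\in\CE$, and from \eqref{sum} with $Q=0$ otherwise. Letting $L\to\infty$ and then $\delta'\to0$ gives $R\,\E[(1-\psi)K_{R+s}]\to0$. Since $K_R$ decreases in $R$, this finishes the case $\rho\notin\CE$.

\subsubsection*{3) Upper bound for regular roots}
Let $g(y)=\sum_{l\ge1}g_le^{-ly}$ be a real finite sum with $g(0)=1$. Put
\[
\zeta_l=\rho+\frac{2\ii l}{\tau R},\qquad f^+=\sum_lg_lG(\zeta_l)\delta_o,\qquad\text{so that}\quad(W-\rho)f^+-\delta_o=\frac{2\ii}{\tau R}\sum_llg_lG(\zeta_l)\delta_o .
\]
The resolvent identity and the nontangential convergence of $G_{oo}$ give, almost surely,
\[
\frac1R\sum_vG_{ov}(\zeta_l)\overline{G_{ov}(\zeta_{l'})}\to\frac{\tau\Im G_{oo}(\rho)}{l+l'},\qquad\frac1R\sum_vG_{ov}(\zeta_l)G_{ov}(\zeta_{l'})\to0 .
\]
For $l=l'$ the second limit is Cauchy's estimate for $G_{oo}'$. After multiplication by $\psi$ these variables are uniformly integrable, by Lemma~\ref{l2} and the Ward identity. Hence $f=\Re f^+$ satisfies
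\[
R\,\E\big[\psi\|(W-\rho)f-\delta_o\|^2\big]\to\frac12\cdot\frac4{\tau^2}\cdot m\tau\int_0^\infty g'^2=2Q\int_0^\infty g'^2 .
\]

For the last term of \eqref{cut} we split as before. The part with $D_v\le L$ is estimated by \eqref{pol}. The other part is estimated by mass transport and the resolvent identity. This gives
\[
\limsup_R\frac1R\,\E\,\psi\sum_{|v|\ge R}D_v|f_v|^2\le Lm\tau\int_1^\infty g^2+m_L\tau\int_0^\infty g^2 .
\]
The functions $e^{-ly}$ span a dense subspace of $H^1(0,\infty)$, by polynomial approximation in the variable $e^{-y}$. Let $g\to(1-y)_+$ in $H^1$, and then let $L\to\infty$. We obtain $\limsup R\,\E[\psi K_{R+s}]\le2Q$. With Step 2 this gives $\limsup R\,\E K_R\le2Q(1+\delta)$, and $\delta$ is arbitrary.
\end{proof}

\subsubsection*{Lemmas for Theorem \ref{t2}}

\begin{lemma}\label{l1}
Let Assumptions~\ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] Let $(g_e)$ be finite nonzero numbers with $\Im g_e\ge0$, jointly unimodular with the tree, that solve the first equation in \eqref{rec} at a real $\lambda$. Almost surely, either all $g_e$ are real, or the tree is infinite and $\Im g_e>0$ on every directed core link.
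\item[(b)] For almost every $\lambda\in\CE$, almost surely on infinite trees, $\Im G_{oo}>0$ and $q_e>0$ exactly on the core. Every $P$-invariant function in $L^1(q)$ is constant. For almost every $\lambda\notin\CE$ we have $q=0$.
\item[(c)] For almost every $\lambda\in\CE$, an infinite tree almost surely has a link between two branch points with $\Gamma_e\Gamma_{\bar e}\notin\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call $e$ live if $\Im g_e>0$, and dead otherwise. A link is live exactly when one of its successors is. So links pointing into finite branches are dead. If some link is live, there is an infinite live ray, and then every node has a live outgoing link.

In that case let $S$ be the set of nodes with a dead incoming core link. If $e$ is such a link into $j$, then $\bar e$ is the only live link leaving $j$. So $j$ has exactly one dead incoming core link and $\deg_{\rm core}(j)-1\ge1$ dead outgoing ones. Every node thus has at least as many dead outgoing core links as incoming ones, and mass transport forces equality. Hence nodes of $S$ have core degree $2$, and both their core neighbours lie in $S$. The core is connected and has a branch point, so $S$ is empty.

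(b) The claims about $G_{oo}$ and $q$ follow from (a), \eqref{rec} and ergodicity. An integrable invariant function of a stationary Markov chain is constant along transitions. Transitions, followed in either direction, connect all directed core links through a branch point. The function is therefore constant on each tree, and so constant by ergodicity.

(c) Let $v$ be a branch point all of whose neighbours are branch points, and put $Y=-1/G_{vv}\notin\R$. For $e$ leaving $v$ we have $\Gamma_{\bar e}=-1/(Y-w_e^2\Gamma_e)$. If $\Gamma_e\Gamma_{\bar e}$ is real, then $\Gamma_e\in\R Y$. If this held for all such $e$, then $\lambda=Y-\sum_ew_e^2\Gamma_e\in\R Y$, which forces $\lambda=0$.
\end{proof}

Split $G=G^{\rm ac}+G^{\rm s}$ according to the absolutely continuous and singular subspaces of $W$.

\begin{lemma}\label{l2}
Under Assumptions~\ref{a1} and \ref{a2}, the following holds for almost every $\rho\in\CE$. Let $\psi_v=\one\{\Im G^{\rm s}_{vv}(\rho+\ii/R)\le1\}$. Fix $\omega,\omega'$ in the upper half-plane, and put $\zeta=\rho+\omega/R$, $\zeta'=\rho+\omega'/R$ and $h=\Im\zeta$. As $R\to\infty$, $\psi_o\Im G_{oo}(\zeta)\to\Im G_{oo}(\rho)$ in $L^1$, and
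\begin{gather}
h^2\,\E(1-\psi_o)\sum_v|v||G_{ov}(\zeta)|^2\to0,\label{slow}\\
\frac1R\,\E\,\psi_o\sum_{|v|\ge R}G_{ov}(\zeta)\overline{G_{ov}(\zeta')}\to m\tau\int_1^\infty e^{\ii\tau(\omega-\bar\omega')y/2}\,dy .\label{pol}
\end{gather}
\end{lemma}

\begin{proof}
For almost every $\rho$, almost surely $\Im G^{\rm s}_{oo}(\zeta)\to0$ and $\Im G^{\rm ac}_{oo}(\zeta)\to\Im G_{oo}(\rho)$. Fatou's theorem for the measure $\E\mu_o^{\rm ac}$ gives $\E\Im G^{\rm ac}_{oo}(\zeta)\to m$, so the second convergence holds in $L^1$ by Scheff\'e's lemma. By Harnack's inequality $\psi_o\Im G^{\rm s}_{oo}(\zeta)$ is bounded, so it tends to zero in $L^1$. This proves the first claim.

Fix $p>0$ and put
\[
V=h\sum_v|G_{ov}(\zeta)|^2e^{-ph|v|}\psi_v\ \le\ 2\Im G^{\rm ac}_{oo}(\zeta)+2h\sum_v|G^{\rm s}_{ov}(\zeta)|^2\psi_v .
\]
By mass transport the last term has mean $2\E[\psi_o\Im G^{\rm s}_{oo}(\zeta)]\to0$. So $V$ is uniformly integrable.

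For the walk started at $e=(v,j)$, let $U_e\in[0,1]$ be the expectation of $e^{-phn}\psi_y$, where the walk is killed at $y$ after $n$ steps. Then
\[
U_e=\frac h{b_e}\psi_j+e^{-ph}(PU)_e,\qquad V=h|G_{oo}|^2\psi_o+e^{-ph}\sum_{e\text{ leaving }o}\iota_eU_e .
\]
Pair the first equation with $q$. Using \eqref{stat}, $q_e/b_e=\iota_{\bar e}$ and $\Im G_{oo}=h|G_{oo}|^2+\sum_e\iota_e$, we get
\begin{equation}\label{bal}
\frac{1-e^{-ph}}h\langle q,U\rangle+\E V=\E[\psi_o\Im G_{oo}(\zeta)] .
\end{equation}

On core links, $h/b_e\to0$ and the transition probabilities converge to those at $\rho$. So any weak-$*$ limit of $U$ is invariant for the walk at $\rho$. By Lemma~\ref{l1}(b) it equals a constant $\bar U$ on the core. Along the corresponding subsequence $\langle q,U\rangle\to Q\bar U$.

On finite trees $V\to0$ almost surely. On infinite trees, with $v$ the core node nearest to $o$,
\[
V-|G_{ov}(\rho)|^2\sum_{\text{core }e\text{ leaving }v}a_e(\rho)U_e\to0\quad\text{almost surely},
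\]
and the coefficients of the $U_e$ sum to $\Im G_{oo}(\rho)$. Uniform integrability gives $\E V\to m\bar U$. So \eqref{bal} becomes $(pQ+m)\bar U=m$, and $\E V\to m\tau/(\tau+p)$ along the full sequence.

By mass transport, $\E V$ is the Laplace transform of the measure that puts mass $h\,\E[\psi_o\sum_{|v|=n}|G_{ov}|^2]$ at the point $hn$, for each $n\ge0$. Its total mass tends to $m$. It therefore converges weakly to $m\tau e^{-\tau y}dy$, whose first moment is $m/\tau=Q$. Hence
\[
\liminf_R\ h^2\,\E\,\psi_o\sum_v|v||G_{ov}|^2\ge Q,
\]
and \eqref{slow} follows from \eqref{sum}.

The weak convergence also gives \eqref{pol} for $\omega=\omega'$. The left side of \eqref{pol} is holomorphic in $(\omega,\bar\omega')$ and locally bounded uniformly in $R$. Such a function is determined by its values at $\omega=\omega'$, so Montel's theorem gives \eqref{pol} in general.
\end{proof}

\section{Appendix II}

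\subsection{Proof of Theorem \ref{t3}}\label{app3}

\begin{proof}
By approximation in total variation we may assume that $T$ has a bounded density with compact support in $(0,\infty)$. By \eqref{cost} it suffices to prove the claims for $Z^o=\sum_k\rho_kZ_k$, where
\[
Z_k=\int\frac{\lambda^2\,d\mu_o(\lambda)}{(\lambda-\rho_k)^2}.
\]
If a measure $\nu$ has mass $M$ and is supported on at most $n$ points, then
\begin{equation}\label{weak}
\Big|\Big\{\rho:\int\frac{d\nu(\lambda)}{(\lambda-\rho)^2}>t\Big\}\Big|\le4\sqrt{nM/t}.
\end{equation}
To see this, remove an interval of radius $\sqrt{M/(nt)}$ around each point and apply Markov's inequality on the rest.

\subsubsection*{1) High resonances}
The part of $\rho_kZ_k$ from $\lambda\le\rho_k/2$ is at most $4\rho_k^{-1}\int\lambda^2d\mu_o$. The remaining part is at most $\int(\lambda-\rho_k)^{-2}d\nu_k$, where $d\nu_k=2\lambda^3\one_{\lambda>k^2/C}\,d\mu_o$ does not depend on $T$. Its mass is at most $Ck^{-2}\int\lambda^4d\mu_o$, and $\E\int\lambda^4d\mu_o$ is bounded in $N$. By \eqref{weak} and \eqref{asy}, this part exceeds $N/k^2$ with probability at most $C/k^2$. So $N^{-1}\sum_{k>k_0}\rho_kZ_k\to0$ in probability as $k_0\to\infty$, uniformly in $N$.

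\subsubsection*{2) Upper bounds for one resonance}
Let $Y_k=\|G(\rho_k)\delta_o\|^2$. Since $W_NG(\rho)=I+\rho G(\rho)$, we have $|Z_k^{1/2}-\rho_kY_k^{1/2}|\le1$. By \eqref{weak}, $Y_k$ divided by the size of the component of $o$ is tight. This proves (a). It also proves (c) when $o$ is outside the largest component, because the size of its component is then tight.

Now condition on $\rho_k(T)\notin\CE$. The variable $\rho_k(T)$ still has a density. Take $h=\delta/N$. Except with a probability that tends to zero with $\delta$, uniformly in $N$, no eigenvalue is within $h$ of $\rho_k$. In that case $Y_k/N\le2\delta^{-1}\Im G_{oo}(\rho_k+\ii h)$. The right side tends to zero in probability by Lemma~\ref{l4}. This completes (c).

\subsubsection*{3) Lower bound}
Condition on $\rho_k(T)\in\CE$. Let $\delta_N\to0$ with $\delta_N\ge1/N$, and put $h_N=1/(N\sqrt{\delta_N})$. Then
\[
Y_k\ge h_N^{-1}\Im G_{oo}(\rho_k+\ii h_N)=N\sqrt{\delta_N}\,\Im G_{oo}(\rho_k+\ii h_N).
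\]
By Lemmas~\ref{l4} and \ref{l1}(b), the last factor converges in law, jointly with the network, to a variable that is positive on infinite trees. Hence the probability that $o$ is in the largest component and $\bar J_N<\delta_NN$ tends to zero. This holds for every $k$ and every such sequence $\delta_N$, which gives (b).
\end{proof}

\subsubsection*{Lemmas for Theorem \ref{t3}}

In both lemmas Assumption~\ref{a3} holds. For use in Proposition~\ref{p2}, we allow the law of $\theta_i$ to depend on $N$, provided it converges weakly on $[\theta_-,\theta_+]$.

\begin{lemma}\label{l3}
Give $W_N$ arbitrary additional random marks. Suppose that the empirical distribution of the marked rooted networks converges in law to a random measure $\mathsf M$. If an event $A$ is invariant under change of root and contains only infinite trees, then $\mathsf M(A)\in\{0,p_\infty\}$ almost surely. Moreover Assumption~\ref{a2} holds.
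\end{lemma}

\begin{proof}
We use the stability of the giant component \cite[Theorem 3.9]{BJR}: for each $\eps>0$ there is $\delta>0$ such that, with probability tending to one, deleting any $\delta N$ nodes leaves a component with at least $(p_\infty-\eps)N$ nodes.

The measure $\E\mathsf M$ is unimodular with finite mean degree. Approximate $A$ by a continuity set $A'$ of $\E\mathsf M$. Since $A$ is invariant, we can make the following event arbitrarily unlikely: the root lies in $A\triangle A'$, or has a neighbour on the other side of $A'$. So for large $N$, with probability at least $1-\eps$, fewer than $\delta N$ nodes have a neighbour on the other side. Delete them. The large component that remains lies entirely on one side of $A'$.

Passing to the limit, with probability at least $1-2\eps$, either $\mathsf M(A)$ or $\mathsf M(\{\text{infinite}\}\setminus A)$ is at least $p_\infty-2\eps$. These two numbers sum to $p_\infty$, which proves the first claim.

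With no additional marks this is ergodicity. A node whose label has positive survival probability has a Poisson number, of positive mean, of children with infinite progeny. So if $p_\infty>0$, with positive probability the root has exactly three children, each with at least two such children. Ergodicity gives the rest of Assumption~\ref{a2}.
\end{proof}

\begin{lemma}\label{l4}
Let $\Lambda$ have a density and be independent of $(W_N,o)$, and let $0<h_N\to0$. Suppose that $Nh_N\to\infty$, or that $\Lambda\notin\CE$ almost surely. Then $(W_N,o,G_{oo}(\Lambda+\ii h_N))$ converges in law to $(W,o,G_{oo}(\Lambda))$.
\end{lemma}

\begin{proof}
On the finite network write $g_e=G^{(v)}_{jj}$ for $e=(v,j)$. Choose $h_N^0\to0$ so slowly that the following hold: $h_N^0>h_N$; in the first case $Nh_Nh_N^0\to\infty$; and for almost every $\lambda$, the network marked with the values of $g_e$ and $G_{vv}$ at $\zeta_0=\lambda+\ii h_N^0$ converges locally to the tree marked with $\Gamma_e(\lambda)$ and $G_{vv}(\lambda)$. This is possible because the resolvents converge locally uniformly in the upper half-plane.

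Run an independent planar Brownian motion $\zeta_t$ from $\zeta_0$ until the time $\sigma$ at which $\Im\zeta_t=h_N$. We claim that for almost every $\lambda$ in the relevant range,
\begin{equation}\label{claim}
G_{oo}(\zeta_\sigma)-G_{oo}(\zeta_0)\to0\quad\text{in probability}.
\end{equation}
This suffices. Indeed, $\Re\zeta_\sigma-\lambda$ is an independent Cauchy variable with vanishing scale. So when $\lambda=\Lambda$, the law of $\Re\zeta_\sigma$ converges in total variation to that of $\Lambda$.

If $\lambda\notin\CE$, optional stopping gives, for every $t>0$,
\[
\E\,e^{\ii t(G_{oo}(\zeta_\sigma)-\Re G_{oo}(\zeta_0))}=\E\,e^{-t\Im G_{oo}(\zeta_0)}\to1,
\]
and \eqref{claim} follows. From now on let $\lambda\in\CE$.

\emph{Step 1: stopping.} Put $F_N(\zeta)=N^{-1}\sum_v\min\{1,\Im G_{vv}(\zeta)\}$. Local convergence holds in probability and $G_{oo}(\lambda)$ is a function of the tree. Hence $F_N(\zeta_0)\to F=\E\min\{1,\Im G_{oo}(\lambda)\}>0$ in probability. Let $S$ be the minimum of $\sigma$ and the first time at which $F_N(\zeta_t)\le F/2$. Put
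\[
\ell_e=\log g_e(\zeta_S)-\log g_e(\zeta_0).
\]
Given the network, this is the terminal value of a conformal local martingale with imaginary part bounded by $\pi$. The real and imaginary parts have the same quadratic variation. So by the Burkholder--Davis--Gundy inequalities all moments of $\ell_e$ are bounded by universal constants. The same holds with $G_{vv}$ in place of $g_e$. Given the network, optional stopping yields
\begin{equation}\label{mv}
\E\ell_e=0,\qquad\E\ell_e^2=\E(\ell_e+\ell_{\bar e})^2=0,\qquad\E e^{\ii tg_e(\zeta_S)}=e^{\ii tg_e(\zeta_0)}\quad(t>0).
\end{equation}

The logarithms of the values at $\zeta_S$ are thus tight. Pass to a subsequence along which the empirical distribution of the marked networks converges in law to some $\mathsf M$. In the limit, write $g_e$ for the value coming from $\zeta_S$. It is finite and nonzero, and $\ell_e=\log g_e-\log\Gamma_e$. The identities \eqref{mv} persist, conditionally on the tree and the link $e$.

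\emph{Step 2: the limit solves \eqref{rec}.} Given the network, $|G^{(o)}_{jj'}(\zeta_{t\wedge\sigma})|^2$ is a bounded submartingale. Given the labels and the rest of the network, the links of $o$ are independent with probabilities at most $c/N$. The Ward identity and the harmonicity of $\Im\operatorname{tr}G^{(o)}$ give
\[
\E\sum_{\substack{j\ne j'\\ j,j'\sim o}}|G^{(o)}_{jj'}(\zeta_S)|^2\le\frac{c^2}{N^2h_N}\,\E\Im\operatorname{tr}G^{(o)}(\zeta_\sigma)\le\frac{c^2}{Nh_Nh_N^0}\to0 .
\]
For neighbours $v,j,j'$ of $o$ with $j,j'\neq v$, we have $G^{(o,v)}_{jj'}=G^{(o)}_{jj'}-G^{(o)}_{jv}G^{(o)}_{vj'}/G^{(o)}_{vv}$, and $1/G^{(o)}_{vv}$ is tight. So the Schur complement formulas for $G_{oo}$ and $G^{(v)}_{oo}$ converge to the two equations \eqref{rec} at $\lambda$.

Since $F_N(\zeta_S)\ge F/2$ with probability tending to one, the event that some $g_e$ is not real almost surely has positive $\mathsf M$-measure. By Lemmas~\ref{l3} and \ref{l1}(a), $\Im g_e>0$ on all core links almost surely.

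\emph{Step 3: a Jensen argument.} On core links let $\kappa_e=\Im g_e/\Im\Gamma_e\in(0,\infty)$, and let $P,q$ be taken at $\lambda$. Taking imaginary parts in \eqref{rec} gives
\begin{equation}\label{kap}
\kappa_e=e^{2\Re\ell_e}(P\kappa)_e .
\end{equation}
Draw $(e,e')$ from the normalized measure $q_eP(e,e')$. By \eqref{stat}, $\kappa_e$ and $\kappa_{e'}$ have the same law. Moreover
\[
\log\kappa_e-\log\kappa_{e'}=2\Re\ell_e-\log\frac{\kappa_{e'}}{(P\kappa)_e}.
\]
The last ratio has conditional mean one, so the right side has an integrable negative part. Truncating $\log\kappa$ at $\pm L$ and applying Fatou's lemma shows that the left side has mean at most zero. By \eqref{mv}, $\Re\ell_e$ has mean zero. Strict concavity of the logarithm now forces
\begin{equation}\label{eq}
\kappa_{e'}=(P\kappa)_e\quad\text{whenever }e\to e'\text{ in the core}.
\end{equation}
In particular $\kappa$ takes a single value $\kappa_v$ on the core links leaving a branch point $v$.

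\emph{Step 4: identification of the limit.} Let $e=(v,j)$ be a link as in Lemma~\ref{l1}(c). By \eqref{kap},
\[
e^{2\Re\ell_e}=\kappa_v/\kappa_j=e^{-2\Re\ell_{\bar e}} .
\]
So $\Re(\ell_e+\ell_{\bar e})=0$, and then $\Im(\ell_e+\ell_{\bar e})=0$ by \eqref{mv}. Thus $\arg g_e+\arg g_{\bar e}$ equals $\Sigma=\arg\Gamma_e+\arg\Gamma_{\bar e}$, and $\sin\Sigma\ne0$. We also have
\[
\sin\arg g_e=\sqrt{\kappa_v\kappa_j}\,\sin\arg\Gamma_e,\qquad\sin\arg g_{\bar e}=\sqrt{\kappa_v\kappa_j}\,\sin\arg\Gamma_{\bar e}.
\]
The function $\sin(\Sigma-y)/\sin y=\sin\Sigma\cot y-\cos\Sigma$ is injective on $(0,\pi)$. Hence $\Im\ell_e=\Im\ell_{\bar e}=0$, and \eqref{mv} gives $\ell_e=\ell_{\bar e}=0$.

We now move away from this link. If $g_e=\Gamma_e$ and $e\to e'$ in the core, then \eqref{kap} and \eqref{eq} give $\Im g_{e'}=\Im\Gamma_{e'}$. By \eqref{mv}, the real variable $g_{e'}-\Gamma_{e'}$ then has conditional characteristic function $1$, so it vanishes. By induction $g=\Gamma$ on all core links pointing away from the chosen link. The recursion \eqref{rec} determines all other values from these.

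This holds for every subsequential limit, so $G_{oo}(\zeta_S)-G_{oo}(\zeta_0)\to0$ in probability. Then $F_N(\zeta_S)\to F$, so $S=\sigma$ with probability tending to one. This proves \eqref{claim}.
\end{proof}

\subsection{Proofs of Theorem \ref{t4} and Proposition \ref{p2}}\label{app4}

\begin{proof}[Proof of Theorem \ref{t4}]
We follow \cite{AM}, with $s=3/4$. In any induced subnetwork, $G_{vv}(\zeta)=-1/(\zeta+\theta_vY)$ with $Y$ independent of $\theta_v$. Since $1/\theta_v$ has a bounded density, the average of $|G_{vv}|^s$ over $\theta_v$ is at most $C|\zeta|^{-s}$. Iterating the Schur formula expresses $G_{oj}$ as a sum over self-avoiding paths $o=v_0,\dots,v_n=j$ of the terms
\[
(-1)^n\prod_{l<n}w_{v_lv_{l+1}}\prod_{l\le n}G^{(v_0,\dots,v_{l-1})}_{v_lv_l}.
\]
Bound the weights by $\theta_+$ and integrate $\theta_{v_0},\theta_{v_1},\dots$ in this order. The expected number of paths of length $n$ is at most $c^n$. So there is $\lambda_*$ such that, on $W_N$ and on the tree,
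\begin{equation}\label{fm}
\E\sum_{|j|\ge R}|G_{oj}(\rho+\ii h)|^s\le C\rho^{-s}2^{-R}\qquad(\rho\ge\lambda_*,\ h>0,\ R\ge0).
\end{equation}
Let $h\downarrow0$. Each such $\rho$ is almost surely not an eigenvalue, $G(\rho)\delta_o\in\ell^2$, and \eqref{fm} holds at $h=0$. Choose $T_0$ with $\rho_1(T_0)\ge\lambda_*$. Proposition~\ref{p1} gives existence and uniqueness.

The same argument shows that $\rho_k$ is almost surely not an eigenvalue of any ball, so the formula for $\eps_R$ holds for every $T<T_0$. On the tree take $f=\one_{B_R(o)}G(\rho)\delta_o$ in \eqref{K}. The residual has norm at most $\theta_+\sum_{|j|=R+1}(|G_{oj}|+|G_{oj^-}|)$, where $j^-$ is the parent of $j$. Since $K_R\le K_R^{s/2}$, the path estimate gives $\E K_R\le C\rho^{-s}2^{-R}$. As $\sum_k\rho_k^{-s}<\infty$, we get $\eps_R\le C2^{-R}$.

On both $W_N$ and the tree, define
\[
z^v=-\sum_kd_k\langle WG(\rho_k)\delta_v,\xi\rangle\varphi_k,
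\]
and let $x^v$ be the best response to $z^v$. By \eqref{fm}, $\sup_k\|G(\rho_k)\delta_o\|$ is tight. By mass transport the same holds at the nodes within distance two of $o$. Since
\[
\|WG(\rho)\delta_o\|\le\rho^{-1}\big(\|W\delta_o\|+\|G(\rho)W^2\delta_o\|\big),
\]
the terms $k>k_0$ contribute to $\E_\xi\|z^o\|^2$ at most a tight variable times $\sum_{k>k_0}\rho_k^{-1}$. So the series converges. From \eqref{exp} we get $X_k^v=-d_k\langle G(\rho_k)\delta_v,\xi\rangle$, hence $z=Wx$. Thus $x$ is a Nash equilibrium, also on the tree.

For a fixed resonance $\rho$ and $I=[\rho-\delta,\rho+\delta]$,
\[
\|\one_I(W_N)G(\rho)\delta_o\|\le\sum_{|j|\ge R}|G_{oj}|+\sum_{|j|<R}|G_{oj}|\,\mu_j(I)^{1/2}.
\]
This tends to zero in probability as $N\to\infty$, then $\delta\to0$, then $R\to\infty$. Here we use \eqref{fm} and the fact that the limiting spectral measures have no atom at $\rho$. So, with arbitrarily small error in probability, we may keep finitely many $k$ and replace each function $\lambda/(\lambda-\rho_k)$ by a bounded continuous one. For such functions local convergence applies. Finally $x^o$ is a bounded linear function of $(\xi_o,z^o)$ and $J^o$ is a bounded quadratic form in them, which proves the convergence of $(x^o,\bar J_N)$.
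\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Arras and Bordenave \cite[Theorem 1]{AB} prove that for large $d$ the spectral measure at the root of the unweighted Poisson$(d)$ tree has a nontrivial absolutely continuous part, almost surely on survival. This measure is symmetric, since trees are bipartite. By scaling there are $\theta_0$ and a bounded interval $I\subset(1+r\alpha^2/\beta^2,\infty)$ such that $\CE\cap I$ has positive measure when $\theta_i\equiv\theta_0$. Let $\Lambda$ be uniform on $I$.

Suppose that for infinitely many $n$ the tree with weights uniform on $[\theta_0,\theta_0+1/n]$ has $|\CE\cap I|=0$. For each such $n$ choose $h_n<1/n$ so that $\E\min\{1,\Im G_{oo}(\Lambda+\ii h_n)\}<1/n$ on that tree. Then choose increasing $N_n>n/h_n$ so that the same inequality holds on the sampled network with $N_n$ nodes. Along this sequence, Lemma~\ref{l4} says that these expectations converge to a positive number. This is a contradiction.

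So $|\CE\cap I|>0$ for all large $n$. The map $T\mapsto\rho_1(T)$ is a diffeomorphism onto an interval containing $I$, which proves the claim.
\end{proof}

\end{document}
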